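# Limits of Succinctness for Epistemic Normal Forms with Conjunction and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

The separability-based DNF (SDNF) of Fang, Wang, Wang and Wen is a normal form for the epistemic logic $\mathsf K_n$ with tractable bounded conjunction and forgetting. We ask how much smaller a given knowledge base can be in a *rival*, that is, any language of epistemic formulas that is at least as succinct as SDNF and keeps these two operations. We compare formulas over serial models, leave propositional parts uncompiled, and make no complexity assumption.

On positive CNF knowledge bases of any depth, no rival saves more than a polynomial over SDNF with shared subformulas, provided that propositional parts can state frame axioms succinctly. On all CNF knowledge bases of depth one, no rival saves more than a quasi-polynomial in the number of epistemic literals, provided that propositional parts are unrestricted. We then construct a rival, XDNF, that keeps the tractable queries and transformations of SDNF. It saves a quasi-polynomial on some CNF knowledge bases of depth one, and an exponential on other formulas. The results extend to alternating formulas in $\mathsf{K45}_n$.

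## 1 Introduction

In multi-agent epistemic planning (MAEP), a knowledge base (KB) is updated by conjoining it with a description of an action and then forgetting the outdated variables. A target language for compilation should therefore support bounded conjunction and forgetting. Subject to this, it should be as compact as possible.

Several languages have been studied. Ten Cate et al. (2006) used cover disjunctive normal forms, and Bienvenu, Fargier and Marquis (2010) defined a DNF for $\mathsf{S5}$. Niveau and Zanuttini (2016) gave more compact diagrams for subjective $\mathsf{S5}$ formulas. Fang et al. (2018; 2019) introduced SDNF, proved that it supports both operations, and showed that it is strictly more succinct than the cover form. These results compare particular languages.

Lower bounds valid for every language of formulas are known in the worst case: ten Cate, Kuijer and Wolter (2026) give families for which the result of forgetting has exponential size, even with shared subformulas. Such bounds do not say whether a *given* KB with a large SDNF is also large in other languages.

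Propositional logic suggests that it need not be. Structured DNNF (Pipatsrisawat and Darwiche 2008) is at least as succinct as DNF and supports both operations. For a suitable variable tree it represents $\bigwedge_{j\le k}(p_j\lor q_j)$ in linear size, while DNF needs $2^k$ terms.

In this paper, we show that no such improvement is available for positive knowledge. To each CNF KB we attach a small SDNF formula, called a *probe*. After conjoining the probe and forgetting, every representation of the result must contain an epistemic operator for each box in a disjunctive form of the KB's positive content. Our contributions are as follows; in the first two, equivalence is over serial models.

1. We prove that the epistemic structure of SDNF is optimal up to a polynomial on each positive CNF KB, when propositional parts can state frame axioms succinctly (Section 3).
2. We prove that its number of epistemic literals is optimal up to a quasi-polynomial on each CNF KB of depth one, when propositional parts are unrestricted (Section 4).
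3. We define a normal form XDNF that has the tractable operations of SDNF and is exponentially more succinct. It shows that positivity is needed in the first result, and CNF in the second (Section 5).
4. We apply the bounds to MAEP and extend them to alternating formulas in $\mathsf{K45}_n$ (Sections 6 and 7).

## 2 The multi-agent modal logic $\mathsf K_n$

**Syntax and semantics.** We fix $n$ agents; constants and polynomials may depend on $n$. Formulas are built from propositional parts by Boolean connectives and the operators $\Box_i,\Diamond_i$. They are evaluated in pointed Kripke models. A model is *serial* if every world has an $i$-successor for every agent $i$. We write $\equiv$ for equivalence over all models, and $\equiv_D$ for equivalence over serial models.

An *epistemic literal* is a formula $\Box_i\eta$ or $\Diamond_i\eta$. We write $|\phi|$ for the size of $\phi$, and $m(\phi)$ for the number of distinct epistemic literals among its subformulas. A formula is *positive* if it is built from propositional parts by $\land$, $\lor$ and boxes. The cover $\nabla_i\Phi$ abbreviates $\Box_i\bigvee\Phi\land\bigwedge_{\eta\in\Phi}\Diamond_i\eta$.

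**Normal forms.** Let $\mathcal L_0$ be a propositional representation language into which terms and clauses translate in polynomial time. We write $\mathsf{PL}$ for the language of all propositional formulas.

**Definition 2.1** (Fang et al. 2018). A formula of $\mathsf{SDNF}_{\mathcal L_0}$ is a disjunction of *terms*
$$\alpha\land\bigwedge_i\Big(\Box_i\beta_i\land\bigwedge_j\Diamond_i\gamma_{ij}\Big),$$
where $\alpha\in\mathcal L_0$, the $\beta_i$ and $\gamma_{ij}$ are in $\mathsf{SDNF}_{\mathcal L_0}$, and $\gamma_{ij}\models\beta_i$. A *CNF KB* is a conjunction of *clauses*
$$\alpha\lor\bigvee_i\Big(\Diamond_i\beta_i\lor\bigvee_j\Box_i\gamma_{ij}\Big),$$
where $\alpha$ is a propositional clause, the $\beta_i$ and $\gamma_{ij}$ are CNF KBs, and $\beta_i\models\gamma_{ij}$.

Conjuncts $\Box_i\top$ and disjuncts $\Diamond_i\bot$ may be omitted. CNF KBs form the language $\mathsf{SCNF}_{\mathsf{CL}}$ of Fang et al. Their negations become SDNF formulas when negation is pushed inward.

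**Queries and transformations.** We use the notation of Darwiche and Marquis (2002) for polynomial-time satisfiability (**CO**), bounded conjunction (**∧BC**), disjunction (**∨C**), conditioning (**CD**) and forgetting (**FO**). Fang et al. (2018, Section 5) prove that $\mathsf{SDNF}_{\mathcal L_0}$ inherits each of **CO**, **∧BC** and **FO** from $\mathcal L_0$.

The result $\exists Q.\theta$ of forgetting $Q$ is the strongest consequence of $\theta$ without variables of $Q$. We use three facts about it.

- **(F1)** Forgetting distributes over $\lor$, and $\exists Q.\exists Q'.\theta\equiv\exists(Q\cup Q').\theta$. If $\xi$ has no variable of $Q$, then $\exists Q.(\xi\land\theta)\equiv\xi\land\exists Q.\theta$.
- **(F2)** For propositional $\alpha$ and arbitrary formulas with $\gamma_{ij}\models\beta_i$, forgetting in $\alpha\land\bigwedge_i(\Box_i\beta_i\land\bigwedge_j\Diamond_i\gamma_{ij})$ amounts to forgetting in $\alpha$, in each $\beta_i$ and in each $\gamma_{ij}$. In particular, forgetting commutes with covers.
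- **(F3)** The formula $\exists Q.\theta$ is also the result of forgetting over serial models. Hence forgetting respects $\equiv_D$.

Fact (F1) follows from the definition. For (F2), see ten Cate et al. (2006) and Fang et al. (2018, Proposition 3.2). For (F3), note that $\theta$ entails $\eta$ over serial models iff $\theta\models\kappa\to\eta$, where the variable-free formula $\kappa$ asserts seriality up to the depth of $\theta$ and $\eta$.

**Definition 2.2.** A *rival* of $\mathsf{SDNF}_{\mathcal L_0}$ is a language $\mathcal L$ of formulas that satisfies **∧BC** and **FO** and is at least as succinct as $\mathsf{SDNF}_{\mathcal L_0}$. Its formulas may share subformulas, and their propositional parts may have any format. We write $|\phi|_{\mathcal L}$ for the least size of a formula $\lambda\in\mathcal L$ with $\lambda\equiv_D\phi$.

Our lower bounds use only the following immediate consequence of the definition and (F3).

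**Lemma 2.1.** *Let $\mathcal L$ be a rival of $\mathsf{SDNF}_{\mathcal L_0}$. For all $\phi$, $Q$ and $\tau\in\mathsf{SDNF}_{\mathcal L_0}$, there is $\psi\in\mathcal L$ with $\psi\equiv_D\exists Q.(\phi\land\tau)$ whose size is polynomial in $|\phi|_{\mathcal L}+|\tau|+|Q|$.*

Each variable $p$ of a KB has a fresh copy $p'$. For the set $Q$ of variables of the KB, put $eq=\bigwedge_{p\in Q}(p\leftrightarrow p')$. We say that $\mathcal L_0$ *has frame axioms* if it represents these formulas in polynomial size. An example that also satisfies **CO**, **∧BC** and **FO** is structured DNNF along a fixed variable order in which $p'$ directly follows $p$.

## 3 Succinctness on Positive Knowledge

In this section, we prove the following result.

**Theorem 3.1.** *Let $\mathcal L_0$ have frame axioms, and let $\mathcal L$ be a rival of $\mathsf{SDNF}_{\mathcal L_0}$. For every CNF KB $\phi$, its strongest positive consequence over serial models is expressed by a formula $\phi^+\in\mathsf{SDNF}_{\mathsf{CNF}}$ whose size, with shared subformulas, is polynomial in $|\phi|+|\phi|_{\mathcal L}$.*

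*In particular, $\phi\equiv_D\phi^+$ if $\phi$ is positive. If $n=1$ and $\mathcal L$ does not share epistemic subformulas, then $\phi^+$ needs no sharing either.*

The propositional parts of $\phi^+$ stay in CNF. The theorem concerns the epistemic structure, since a rival is free to use a better propositional language than $\mathcal L_0$.

To prove it, we define a tree, build $\phi^+$ from this tree, and then find the same tree inside every representation of a result of forgetting.

**The tree of maximal types.** Fix $\phi$, and let $Q$ be its set of variables. The *position* of an occurrence of a subformula is the word of agents of the operators above it. Let $W$ be the set of positions in $\phi$, and put $A_w=\{i: wi\in W\}$. Let $\Gamma_{wi}$ consist of the formulas $\gamma$ such that $\Box_i\gamma$ occurs at position $w$, and let $\Gamma_\varepsilon=\emptyset$.

Starting from the longest words, define the set $T_w$ of *types* at $w$ to consist of all pairs
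$$t=(v,(X_i)_{i\in A_w}),\qquad v\subseteq Q,\quad\emptyset\ne X_i\subseteq T_{wi}.$$
Let $\chi_t$ be the conjunction of the complete term describing $v$ and the covers $\nabla_i\{\chi_{t'}:t'\in X_i\}$. Every serial model has exactly one type at $w$, and every type has a serial model. The type decides every formula $\theta$ occurring at $w$. We write $[\theta]$ for the set of types that satisfy $\theta$.

Order the types with the same valuation by componentwise inclusion.

**Definition 3.1.** The *tree of $\phi$* has a root labelled $(\varepsilon,[\phi])$. A node labelled $(w,B)$ has one child $(wi,X)$ for each $i\in A_w$ and each $X\ne T_{wi}$ that is the $i$-component of a maximal element of $B$. We write $N(\phi)$ for the number of non-root nodes, and $N^*(\phi)$ for the number of their distinct labels.

This is a nested version of the upper dimension of Hella et al. (2014), who count maximal teams to bound the number of intuitionistic disjunctions in a formula.

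**Example 1.** In a maximal model of $(\Box_1p\lor\Box_1\neg p)\land(\Box_1q\lor\Box_1\neg q)$, agent 1 considers a single valuation possible. The root has four children, one for each valuation.

**Lemma 3.1.** *Every non-root label $(w,B)$ satisfies $B=[\bigwedge J]$ for some $J\subseteq\Gamma_w$.*

*Proof.* Consider a node $(w,B)$. By induction $B=[\beta]$, where $\beta$ is $\phi$ or a conjunction of members of $\Gamma_w$. Let $X$ be the $i$-component of a maximal $t\in B$, and put $J=\{\gamma\in\Gamma_{wi}:X\subseteq[\gamma]\}$. Enlarging $X$ to $[\bigwedge J]$ keeps every true outermost epistemic literal of $\beta$ true. These literals occur unnegated, so the new type is in $B$. Maximality gives $X=[\bigwedge J]$. ∎

**Proposition 3.1.** *The strongest positive consequence of $\phi$ over serial models is expressed by a formula $\phi^+\in\mathsf{SDNF}_{\mathsf{CNF}}$ whose size with sharing is polynomial in $|\phi|+N^*(\phi)$. For $n=1$, its size without sharing is $O(|\phi|\,(N(\phi)+1))$.*

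*Proof.* Let $(w,B)$ be a label, with $B=[\beta]$ as above. For a tuple $\mathbf X=(X_i)_{i\in A_w}$, obtain $\alpha_{\mathbf X}$ from $\beta$ by replacing the outermost epistemic literals by their truth values under $\mathbf X$. This is a CNF of size $O(|\phi|)$, and $v\models\alpha_{\mathbf X}$ iff $(v,\mathbf X)\in B$. Define
$$\sigma(w,B)=\bigvee_{\mathbf X}\Big(\alpha_{\mathbf X}\land\bigwedge_{i:\,X_i\ne T_{wi}}\Box_i\,\sigma(wi,X_i)\Big),$$
where $\mathbf X$ ranges over the tuples of the maximal elements of $B$. Put $\phi^+=\sigma(\varepsilon,[\phi])$.

Each disjunction has at most $(N^*(\phi)+1)^n$ terms. For $n=1$, it has one term per child and at most one other term. This gives the size bounds.

Every type in $B$ lies below a maximal one. So, by induction, every serial model with type in $B$ satisfies $\sigma(w,B)$. Thus $\phi^+$ is a consequence of $\phi$.

To show that it is the strongest, we prove the following claim by induction. For each serial model $y$ of $\sigma(w,B)$, there is a serial model $\hat y$ with type in $B$ such that every positive formula true at $\hat y$ is true at $y$.

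Suppose that $y$ satisfies the term for $\mathbf X$. Give $\hat y$ a new root with the valuation of $y$. For each $i$-successor $z$ of $y$, give it the $i$-successor $\hat z$ if the term has a box for $i$, and $z$ itself otherwise. For each $i\in A_w$, add an $i$-successor of each type in $X_i$. Then $\hat y$ has a type $(v,\mathbf X)\in B$. If $\pi$ is positive and $\Box_i\pi$ holds at $\hat y$, then it holds at $y$. The claim follows. ∎

**The probe.** Take a fresh variable $x_\gamma$ for each $\gamma\in\bigcup_w\Gamma_w$, and define
$$\tau_w=\Big(eq\land\bigwedge_{i\in A_w}\Box_i\tau_{wi}\Big)\lor\bigvee_{\gamma\in\Gamma_w}(x_\gamma\land\neg\gamma).$$
Each $\neg\gamma$ is an SDNF whose propositional parts are terms, and $x_\gamma$ can be added to its outermost terms. So if $\mathcal L_0$ has frame axioms, then $\tau_\varepsilon$ has size polynomial in $|\phi|$ in $\mathsf{SDNF}_{\mathcal L_0}$.

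**Proposition 3.2.** *Let $\psi$ be any formula with $\psi\equiv_D\exists Q.(\phi\land\tau_\varepsilon)$. Written without sharing, $\psi$ has at least $N(\phi)$ occurrences of epistemic operators. Moreover, $N^*(\phi)\le|\phi|\cdot m(\psi)$.*

The proof rests on a lemma. For a serial model $y$, put
$$S_w(y)=\{t\in T_w: y\models\exists Q.(\chi_t\land\tau_w)\}.$$
By (F1) and (F3), $y\models\psi$ iff $S_\varepsilon(y)$ meets $[\phi]$. The *primed valuation* of $y$ is the set of $p\in Q$ such that $p'$ holds at its root.

**Lemma 3.2.** *A type $t=(v,(X_i))$ belongs to $S_w(y)$ iff one of the following holds.*

- *(a) For some $\gamma\in\Gamma_w$, we have $y\models x_\gamma$ and $t\notin[\gamma]$.*
- *(b) The primed valuation of $y$ is $v$. For each $i\in A_w$, the set $X_i$ meets $S_{wi}(z)$ for every $i$-successor $z$ of $y$, and is contained in the union of these sets.*

*Proof.* Distribute $\chi_t$ and $\exists Q$ over the disjuncts of $\tau_w$. Over serial models, $\chi_t\land\neg\gamma$ is equivalent to $\chi_t$ if $t\notin[\gamma]$, and to $\bot$ otherwise. Also $\exists Q.\chi_t\equiv_D\top$, by (F2) and induction. This gives (a).

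For the first disjunct, conjoining $\Box_i\tau_{wi}$ turns the cover for agent $i$ into $\nabla_i\{\chi_{t'}\land\tau_{wi}:t'\in X_i\}$. Now (F2) gives (b). ∎

For each type $t$, let $e(t)$ be a serial tree model in which all $x_\gamma$ are false and the primed variables realize $t$. By the lemma and induction, $S_w(e(t))=\{t\}$.

We now prove the proposition. As in formula size games (Hella and Vilander 2019), we follow a pair of models down the syntax tree.

*Proof of Proposition 3.2.* Rewrite $\psi$ with diamonds as its only epistemic operators. Say that a formula $\eta$ *isolates* $B\subseteq T_w$ if

- $\eta$ is false at every serial $y$ such that $S_w(y)$ meets $B$, and
- $\eta$ is true at some serial $y$ with $S_w(y)=T_w\setminus B$.

For a given $w$, a formula isolates at most one set. Indeed, if it isolates $B$ and $B'$, then $T_w\setminus B$ misses $B'$. So $B'\subseteq B$, and the converse holds by symmetry.

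Fix a path $(w_0,B_0),\dots,(w_\ell,B_\ell)$ from the root, where $\ell\ge1$ and $w_h=i_1\cdots i_h$. Write $B_h=[\bigwedge J_h]$ for $h\ge1$, and put $J_0=\emptyset$. For $h<\ell$, choose a maximal $t_h\in B_h$ whose $i_{h+1}$-component is $B_{h+1}$.

*Step 1: the models.* For $h<\ell$, the model $y_h$ has a new root. Its primed valuation is the valuation of $t_h$, and $x_\gamma$ holds there exactly for $\gamma\in J_h$.

Let $i\in A_{w_h}$, and let $X$ be the $i$-component of $t_h$. The $i$-successors of $y_h$ are taken from the serial models $z$ such that $S_{w_hi}(z)$ meets $X$. We take all $e(t)$ with $t\in X$. We also take one such $z$ for each pattern of truth values that such models give to the subformulas of $\psi$. Any other agent gets an arbitrary serial successor. By (b), $t_h\in S_{w_h}(y_h)$.

Choose $t\in T_{w_\ell}\setminus B_\ell$. Obtain $u_\ell$ from $e(t)$ by making $x_\gamma$ true at the root for all $\gamma\in J_\ell$. For $h<\ell$, obtain $u_h$ from $y_h$ by adding $u_{h+1}$ as an $i_{h+1}$-successor.

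We claim that $S_{w_h}(u_h)$ misses $B_h$, and equals $T_{w_h}\setminus B_h$ when $h\ge1$. Condition (a) contributes exactly $T_{w_h}\setminus B_h$ if $h\ge1$, and nothing if $h=0$. For $h=\ell$, condition (b) contributes only $t$.

Now let $h<\ell$, and consider a type contributed by (b). It has the valuation of $t_h$. Its components contain those of $t_h$, because of the successors $e(\cdot)$. By downward induction, its $i_{h+1}$-component also meets the complement of $B_{h+1}$. So it is strictly above $t_h$ and lies outside $B_h$. This proves the claim.

*Step 2: the occurrences.* The formula $\eta_0=\neg\psi$ is false at $y_0$ and true at $u_0$. Suppose that $h<\ell$ and that $\eta_h$ is false at $y_h$ and true at $u_h$. These models differ only in the successor $u_{h+1}$. Hence some outermost occurrence $\Diamond_{i_{h+1}}\eta_{h+1}$ in $\eta_h$ is false at $y_h$ and true at $u_h$.

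Thus $\eta_{h+1}$ is true at $u_{h+1}$ and false at all $i_{h+1}$-successors of $y_h$. By the choice of these successors, $\eta_{h+1}$ isolates $B_{h+1}$. If $h+1<\ell$, it is therefore false at $y_{h+1}$, and we continue.

Assign to the path the final occurrence $\Diamond_{i_\ell}\eta_\ell$. This occurrence determines the operators above it. So it determines all $i_h$ and $\eta_h$, and hence all $B_h$. The assignment is injective, which proves the first bound.

Finally, the word $w_\ell$ and the formula $\eta_\ell$ determine the label $(w_\ell,B_\ell)$. There are at most $|\phi|$ nonempty words in $W$, which proves the second bound. ∎

*Proof of Theorem 3.1.* Apply Lemma 2.1 to $\tau_\varepsilon$, and then Propositions 3.2 and 3.1. ∎

## 4 Succinctness at Depth One

When a KB contains diamonds, its maximal models no longer determine it. For example, $\bigwedge_j(\Box_1p_j\lor\Diamond_1q_j)$ holds as soon as agent 1 considers every valuation possible. At depth one, we can still recover the whole KB by also studying maximal models under restrictions.

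**Theorem 4.1.** *Let $\mathcal L$ be a rival of $\mathsf{SDNF}_{\mathsf{PL}}$. For every CNF KB $\phi$ of depth one, there is $\sigma\in\mathsf{SDNF}_{\mathsf{PL}}$ with $\sigma\equiv_D\phi$ and*
$$m(\sigma)\le 2^{O(\log^3(|\phi|+|\phi|_{\mathcal L}))}.$$
*If $n=1$ and the outermost clauses of $\phi$ contain only epistemic literals, the same bound holds for $|\sigma|$.*

The hypothesis covers every improvement of SDNF that, like SDNF, inherits **∧BC** and **FO** from an arbitrary propositional language. It suffices to instantiate that language with quantified Boolean formulas.

Let $\phi$ have $s$ clauses $c$, with propositional parts $\alpha_c$ and diamonds $\Diamond_i\beta_{c,i}$. Let $U_i=\{i\}\times2^Q$ and $U=\bigcup_iU_i$. For evaluating $\phi$, a serial model is a pair $(v,X)$, where $v\subseteq Q$ and $X\subseteq U$ meets every $U_i$. For a clause $c$, a box $b=\Box_i\gamma$ of $\phi$, and a set $D$ of clauses, put
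$$P_c=\{(i,u):u\models\beta_{c,i}\},\qquad G_b=U\setminus\{(i,u):u\not\models\gamma\},\qquad C_D=U\setminus\bigcup_{c\in D}P_c.$$

A set $B\subseteq U$ *settles* $c$ if $B\subseteq G_b$ for some box $b$ of $c$. Thus $(v,X)\models c$ iff $v\models\alpha_c$, or $X$ meets $P_c$, or $X$ settles $c$. By Definition 2.1, $P_c\subseteq G_b$ for every box $b$ of $c$.

**Definition 4.1.** Let $E$ be a set of clauses. A set $X$ is *$E$-maximal for $v$* if it is maximal among the subsets of $C_E$ with $(v,X)\models\phi$. It is *$E$-maximal* if this holds for some $v$.

With fresh variables $x_0,x_c,x_b$, the probe is now $\tau=eq\land\bigwedge_i\Box_i\epsilon_i$, where
$$\epsilon_i=(\neg x_0\land eq)\lor\Big(x_0\land\bigwedge_c(x_c\to\neg\beta_{c,i})\land\bigvee_{b=\Box_i\gamma}(x_b\land\neg\gamma)\Big).$$
It is a single term of $\mathsf{SDNF}_{\mathsf{PL}}$ of size $O(|\phi|)$. Fix any $\psi\equiv_D\exists Q.(\phi\land\tau)$, written with diamonds only, and put $R=(m(\psi)+2)^n$. Logarithms are to base 2.

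We need two lemmas.

**Lemma 4.1.** *For each set $D$ of clauses, there are at most $R$ sets $X\cap C_D$ such that $X$ is $E$-maximal for some $E\subseteq D$.*

*Proof.* For a valuation $a$ of the primed and fresh variables, put $S_i(a)=\{(i,u):u\cup a\models\epsilon_i\}$. These sets include all singletons in $U_i$. They also include $U_i\cap(C_D\setminus\bigcap_{b\in J}G_b)$ for every set $J$ of boxes. Let $z_a$ be the one-world model with valuation $a$ and a loop for every agent.

Consider a serial model whose root has primed valuation $v$ and whose successors have the form $z_a$. By (F1) and (F2), it satisfies $\psi$ iff there is a *witness* $X$ with the following properties. We have $(v,X)\models\phi$; the set $X$ meets $S_i(a)$ for every agent $i$ and every $i$-successor $z_a$; and $X$ is contained in the union of these sets.

Let $X$ be $E$-maximal for $v$, with $E\subseteq D$, and let $J=\{b:X\subseteq G_b\}$. As in Lemma 3.1, maximality gives $X=C_E\cap\bigcap_{b\in J}G_b$. Fix $i$, and suppose that $S=U_i\cap(C_D\setminus X)$ is nonempty. Since $C_D\subseteq C_E$, we have $S=S_i(a^*)$ for some $a^*$.

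Let $y$ have primed valuation $v$. For each agent $j$, let its $j$-successors be all $z_a$ such that $S_j(a)$ is contained in $C_E$ and meets $X$. Then $X$ is a witness, so $y\models\psi$. After adding the $i$-successor $z_{a^*}$, a witness would contain $X$, meet $S$ and lie in $C_E$. This contradicts maximality, so $\psi$ becomes false. Hence $\psi$ has a subformula $\Diamond_i\eta$ such that $\eta$ is true at $z_{a^*}$ and false at all $i$-successors of $y$.

Suppose that an $E'$-maximal set $X'$, with $E'\subseteq D$, gives a nonempty set $S'$ and the same $\eta$. We have $S\subseteq C_D\subseteq C_{E'}$, and $\eta$ is true at $z_{a^*}$. So $S$ misses $X'$, that is, $S\subseteq S'$. By symmetry $S=S'$.

Thus $U_i\cap(C_D\setminus X)$ takes at most $m(\psi)+1$ values for each $i$. These values determine $X\cap C_D$. ∎

Put $k=\lceil4\log R\rceil$. A *block* is a set $X\cap C_D$, where $|D|\le k$ and $X$ is $E$-maximal for some $E\subseteq D$. There are at most $(s+1)^kR$ blocks. The next proof is a leave-one-out argument, of the kind used in learning theory.

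**Lemma 4.2.** *Let $(v,X)\models\phi$, and let $Z$ be any set of clauses $c$ with $v\not\models\alpha_c$ and $X\cap P_c=\emptyset$. There are two blocks containing $X$ whose intersection settles at least half of $Z$.*

*Proof.* For each $E\subseteq Z$ we have $X\subseteq C_E$. Fix a set $X_E\supseteq X$ that is $E$-maximal for $v$. It settles every clause of $E$, since the other disjuncts of those clauses are false. If $|Z|\le k$, the block $X_Z$ suffices.

Otherwise, choose uniformly a $k$-element set $D\subseteq Z$. Then choose independently a uniform subset $E\subseteq D$ and a uniform clause $c\in D$. Let $g$ be the number of clauses of $D$ that $X_E\cap C_D$ does not settle.

Fix $D$. By Lemma 4.1, $X_E\cap C_D$ takes at most $R$ values. A value that leaves $j$ clauses of $D$ unsettled occurs only if $E$ avoids those clauses, which has probability $2^{-j}$. Therefore $\mathbb E[2^g]\le R$, and Jensen's inequality gives $\mathbb E[g]\le\log R$.

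So $c$ is unsettled with probability at most $(\log R)/k\le1/4$. The event $c\notin E$ has probability $1/2$. Conditioned on it, $c$ is unsettled with probability at most $1/2$.

Put $D'=D\setminus\{c\}$. Under this conditioning, and given $D'$ and $E$, the clause $c$ is uniform in $Z\setminus D'$. Hence there are fixed sets $E\subseteq D'$ such that $X_E\cap C_{D'\cup\{c\}}$ settles $c$ for at least half of the clauses $c\in Z\setminus D'$.

The block $X_E\cap C_{D'}$ differs from this set only by elements of $P_c$. These lie in $G_b$ for every box $b$ of $c$. So this one block settles all those clauses. The block $X_{D'}$ settles $D'$, and both blocks contain $X$. ∎

*Proof of Theorem 4.1.* Let $\mathcal B$ consist of all intersections of at most $2(\lfloor\log s\rfloor+1)$ blocks. Then
$$|\mathcal B|\le2^{O(\log R\,\cdot\,\log^2(s+2))}.$$
For $B\in\mathcal B$, let $B_i$ be a propositional formula defining $\{u:(i,u)\in B\}$. By the proof of Lemma 4.1, $B$ is an intersection of sets $G_b$ and $U\setminus P_c$. So $B_i$ can be taken of size $O(|\phi|)$. Put
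$$\theta_B=\bigwedge_i\Box_iB_i\ \land\bigwedge_{c\text{ not settled by }B}\Big(\alpha_c\lor\bigvee_i\Diamond_i(\beta_{c,i}\land B_i)\Big).$$

Each $\theta_B$ entails $\phi$. Conversely, let $(v,X)\models\phi$. Start with all clauses $c$ such that $v\not\models\alpha_c$ and $X\cap P_c=\emptyset$, and apply Lemma 4.2 repeatedly to those still unsettled. This yields $B\in\mathcal B$ that contains $X$ and settles all of them. Then $(v,X)\models\theta_B$. Hence $\phi\equiv_D\bigvee_B\theta_B$.

The distributive law turns this disjunction into an SDNF formula $\sigma$ with $m(\sigma)\le n(s+1)|\mathcal B|$. If $n=1$ and the $\alpha_c$ are absent, each $\theta_B$ is already a term. Finally, Lemma 2.1 supplies a formula $\psi$ for which $R$ is polynomial in $|\phi|+|\phi|_{\mathcal L}$. ∎

## 5 A More Succinct Normal Form

In this section, we construct a rival that improves on SDNF outside the scope of Theorem 3.1. It is a modal version of the algebraic normal form of Boolean functions. Since $\Box\beta\land\Box\beta'\equiv\Box(\beta\land\beta')$, parities of boxes are closed under conjunction. The work lies in forgetting.

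We write $\Box,\Diamond$ for the operators of agent 1. A parity $\bigoplus$ of $k$ arguments abbreviates the usual balanced formula with $O(k^2)$ occurrences of arguments.

**Definition 5.1.** A *parity term* is a formula $\rho\land\Theta$. Here $\rho$ is an $\mathsf{SDNF}_{\mathcal L_0}$ term with no outermost operator of agent 1, and
$$\Theta=\bigvee_{j=1}^k\Big(\Box b_j\land\bigoplus_{l=1}^k\neg\Diamond d_{jl}\land\bigwedge_g\Diamond c_{jg}\Big).$$
The *entries* $b_j,d_{jl},c_{jg}$ are in $\mathsf{SDNF}_{\mathcal L_0}$. For some formulas $\beta_j,\gamma_g$ and some set $H$ of variables, they must satisfy
$$b_j\equiv\exists H.\beta_j,\qquad d_{jl}\equiv\exists H.(\beta_j\land\neg\beta_l),\qquad c_{jg}\equiv\exists H.(\beta_j\land\gamma_g).$$
A formula of $\mathsf{XDNF}_{\mathcal L_0}$ is a disjunction of parity terms.

The formulas $\beta_j,\gamma_g$ and the set $H$ are not stored. Like the entailments in Definition 2.1, they express an invariant that the algorithms maintain.

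**Theorem 5.1.** *If $\mathcal L_0$ satisfies **∧BC** and **FO**, then $\mathsf{XDNF}_{\mathcal L_0}$ is a rival of $\mathsf{SDNF}_{\mathcal L_0}$ and satisfies **∨C** and **CD**. If $\mathcal L_0$ also satisfies **CO**, then so does $\mathsf{XDNF}_{\mathcal L_0}$. In that case, it supports polynomial-time entailment of clauses given as negated $\mathsf{SDNF}_{\mathcal L_0}$ terms.*

These properties imply all the positive entries for SDNF in the map of Fang et al. (2018). The proof needs a lemma.

**Lemma 5.1.** *In Definition 5.1, $\Theta\equiv\exists H.\theta$, where $\theta=\big(\bigoplus_j\Box\beta_j\big)\land\bigwedge_g\Diamond\gamma_g$.*

*Proof.* A *cell* is a satisfiable conjunction that contains, for each $\beta_j$ and each $\gamma_g$, either that formula or its negation. Write $[\beta]$ for the set of cells that entail $\beta$. Call a set $X$ of cells *good* if it meets every $[\gamma_g]$ and is contained in $[\beta_l]$ for an odd number of indices $l$. Then $\theta$ is equivalent to the disjunction of $\nabla X$ over all good $X$.

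Fix a model $y$, and let $C$ consist of the cells $x$ with $y\models\Diamond\exists H.x$. By (F1) and (F2), $y\models\exists H.\theta$ iff some good $X\subseteq C$ satisfies $y\models\Box\bigvee_{x\in X}\exists H.x$. Call such an $X$ a witness, and put $X_j=C\cap[\beta_j]$. At $y$:

- $\Box b_j$ holds iff $\Box\bigvee_{x\in X_j}\exists H.x$ holds;
- $\neg\Diamond d_{jl}$ holds iff $X_j\subseteq[\beta_l]$;
- $\Diamond c_{jg}$ holds iff $X_j$ meets $[\gamma_g]$.

So the $j$-th disjunct of $\Theta$ holds iff $X_j$ is a witness. It remains to show that if there is a witness $X$, then some $X_j$ is one.

An odd number of members of the list $X_1,\dots,X_k$ contain $X$. So some superset of $X$ occurs in the list an odd number of times. Let $X_j$ be maximal with this property. Each proper superset of $X_j$ occurs an even number of times. Hence $X_j\subseteq[\beta_l]$ for an odd number of $l$. The other conditions on a witness pass from $X$ to $X_j$. ∎

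*Proof of Theorem 5.1.* An SDNF term is expressed by a parity term with $k=1$, $H=\emptyset$ and $d_{11}=\bot$. Property **∨C** is immediate. For **FO**, **∧BC** and **CO**, it suffices to treat parity terms.

**FO.** Forget $Q$ in $\rho$ and in every entry. The new entries satisfy Definition 5.1 with $H\cup Q$ in place of $H$. By Lemma 5.1, they represent $\exists Q.\Theta$. Since $\Theta$ is equivalent to a disjunction of covers for agent 1, (F1) and (F2) give $\exists Q.(\rho\land\Theta)\equiv\exists Q.\rho\land\exists Q.\Theta$.

**∧BC.** Consider $\rho\land\Theta$ and $\rho'\land\Theta'$. By renaming, we may assume that $H$ and $H'$ are disjoint sets of fresh variables. Then $\Theta\land\Theta'\equiv\exists(H\cup H').(\theta\land\theta')$. The conjunction of the two parities is $\bigoplus_{j,j'}\Box(\beta_j\land\beta'_{j'})$. By (F1), the new entries are
$$b_j\land b'_{j'},\qquad(d_{jl}\land b'_{j'})\lor(b_j\land d'_{j'l'}),\qquad c_{jg}\land b'_{j'},\qquad b_j\land c'_{j'g'}.$$
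There are polynomially many of them. The SDNF algorithms compute each of them, and the term $\rho\land\rho'$, in polynomial time.

**CO.** The formula $\Theta$ constrains only the successors of agent 1, and $\rho$ does not constrain them. So the two can be tested separately. The last paragraph of the proof of Lemma 5.1, with $C$ the set of all cells, shows that a good set exists iff some $[\beta_j]$ is good. This holds iff, for some $j$, all $c_{jg}$ are satisfiable and an odd number of the $d_{jl}$ are unsatisfiable.

**CD.** To condition on a propositional term, conjoin the SDNF term that asserts it at every position of the formula, and then forget its variables.

Clausal entailment reduces to **∧BC** and **CO**. ∎

We now compare succinctness. The notation $\tilde\Omega$ hides factors polylogarithmic in its argument.

**Theorem 5.2.** *For every $\mathcal L_0$, there are the following families of single-agent formulas of depth one, for arbitrarily large $M$. Each formula has size at most $M$ and an equivalent $\mathsf{XDNF}_{\mathcal L_0}$ formula of size at most $M$.*

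1. *Formulas $\phi$ such that every SDNF $\sigma\equiv_D\phi$ has $m(\sigma)\ge2^{M^{\Omega(1)}}$.*
2. *CNF KBs $\phi$ such that every SDNF $\sigma\equiv_D\phi$ has $m(\sigma)\ge2^{\tilde\Omega(\log^2M)}$.*

*The propositional parts of $\sigma$ may be arbitrary.*

*Proof.* For a Boolean function $F$ on the subsets of $\{1,\dots,r\}$, put $F^\Diamond=F(\Diamond p_1,\dots,\Diamond p_r)$. Suppose that $F$ is a sum modulo 2 of $k$ products of negated variables. Then $F^\Diamond$ is a parity of $k$ formulas $\Box\bigwedge_{j\in I}\neg p_j$. By Lemma 5.1 with $H=\emptyset$, it has an XDNF of size polynomial in $k+r$.

Say that a set $B$ *serves* $X$ if $X\subseteq B$ and $F(X')=1$ whenever $X\subseteq X'\subseteq B$. We claim that if $\sigma\equiv_DF^\Diamond$ is an SDNF, then some $m(\sigma)+1$ sets serve all $X$ with $F(X)=1$.

Let $z_j$ be the one-world serial model in which only $p_j$ holds, and let $z_0$ be the one in which no variable holds. Let $y_X$ have the 1-successors $z_0$ and $z_j$ for $j\in X$. Its root valuation is empty, and its only successor for any other agent is $z_0$. If $F(X)=1$, then $y_X$ satisfies a term of $\sigma$. Let $\Box\beta$ be the box of agent 1 in that term. Adding successors that satisfy $\beta$ keeps the term true. So $\{j\ge1:z_j\models\beta\}$ serves $X$. Counting $\beta=\top$, there are at most $m(\sigma)+1$ such sets, which proves the claim.

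(1) Let $F$ be parity. It has a formula of size $O(r^2)$, and it is a sum of at most $r+1$ products. Each $X$ is served only by itself, so $m(\sigma)\ge2^{r-1}-1$.

(2) We use a theorem of Balodis et al. (2021), in the form that Göös, Kiefer and Yuan (2022, Theorem 6) apply to automata. For every $d$, there is a function $f$ on $\nu\le\mathrm{poly}(d)$ variables with two properties. It has a DNF of width $d$ whose terms are pairwise inconsistent, and every CNF for it has width at least $K=\tilde\Omega(d^2)$. The second property gives an input $a$ with $f(a)=0$ such that no set of fewer than $K$ coordinates of $a$ forces the value 0.

Obtain $F$ from $\neg f$ by replacing each variable by the parity of three new variables. Then $\neg F$ has a DNF of width $3d$ with $2^{O(d\log d)}$ pairwise inconsistent terms. Expanding these terms writes $F$ as a sum of $2^{O(d\log d)}$ products of negated variables.

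Negating the DNF gives a CNF for $F$. Each of its clauses yields a formula $\Diamond\beta\lor\bigvee_j\Box\neg p_j$, where $\beta$ is a disjunction of variables. This is equivalent to $\Diamond\beta\lor\bigvee_j\Box(\neg p_j\lor\beta)$. So $F^\Diamond$ has both a CNF KB and an XDNF of size at most $M=2^{O(d\log d)}$.

Consider the $3^\nu$ sets $X$ that have one element in the $j$-th triple if $a_j=1$, and two if $a_j=0$. All of them satisfy $F$. Suppose that $B$ serves such an $X$. On a triple where $B$ and $X$ differ, the sets between them realize both parities. So $B$ and $X$ agree on at least $K$ triples.

These are exactly the triples in which $B$ has the prescribed number of elements, so they depend only on $B$. Hence $B$ serves at most $3^{\nu-K}$ of the sets. It follows that $m(\sigma)+1\ge3^K=2^{\tilde\Omega(\log^2M)}$. ∎

Table 1 collects the results.

| Input $\phi$ | Upper bound for every rival | Lower bound for $\mathcal L=\mathsf{XDNF}$ |
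|---|---|---|
| positive CNF KB, any depth | $M^{O(1)}$, if $\mathcal L_0$ has frame axioms | |
| CNF KB, depth one | $2^{O(\log^3M)}$, if $\mathcal L_0=\mathsf{PL}$ | $2^{\tilde\Omega(\log^2M)}$ |
| any formula, depth one | | $2^{M^{\Omega(1)}}$ |

*Table 1: Distinct epistemic literals needed by SDNF over serial models, where $M=|\phi|+|\phi|_{\mathcal L}$.*

## 6 Application to MAEP

A common situation in MAEP is that an agent has sensed some facts while the outcomes remain unspecified. After $k$ such actions, we want to record that the agent knows whether each fact holds:
$$\phi_k=\bigwedge_{j=1}^k(\Box_1p_j\lor\Box_1\neg p_j).$$
The clauses share no variables, so one might hope to store them separately, as decomposable propositional languages do.

**Proposition 6.1.** *If $\mathcal L_0$ has frame axioms, then $\phi_k$ has size $2^{\Omega(k)}$ in every rival of $\mathsf{SDNF}_{\mathcal L_0}$. The same holds for $\bigwedge_{j\le k}(\Box_1p_j\lor\Box_1q_j)$.*

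*Proof.* In either formula, the $2^k$ ways of choosing one box from each clause give distinct maximal sets of successors. So $N^*=2^k$. Apply Proposition 3.2 and Lemma 2.1. ∎

Over serial models, the second formula is equivalent to the one for which Fang et al. (2018, Proposition 4.2) show that SDNF needs $2^k$ terms. The exponential cost in their example is therefore shared by all these rivals. A planner that keeps both operations and the succinctness of SDNF can avoid it only by leaving the setting of epistemic formulas, for instance by keeping forgotten variables in the representation.

## 7 Extension to $\mathsf{K45}_n$

A formula is *alternating* if no operator occurs directly inside an operator of the same agent. The normal forms of Fang et al. for $\mathsf{K45}_n$ consist of alternating formulas; ASDNF is the alternating part of SDNF.

We use two known facts. First, an alternating formula is valid in $\mathsf{K45}_n$ iff it is valid in $\mathsf K_n$, and valid in $\mathsf{KD45}_n$ iff it is valid over serial models (Ding, Holliday and Zhang 2019, Proposition 3.7). Second, every formula is $\mathsf{K45}_n$-equivalent to an alternating formula with no new variables (see Fang et al. 2018, Section 7).

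**Theorem 7.1.** *Restrict all KBs and languages to alternating formulas. Interpret queries and transformations in $\mathsf{K45}_n$, and read $\equiv_D$ as $\mathsf{KD45}_n$-equivalence. Then Theorem 3.1 for positive KBs, and Theorems 4.1, 5.1 and 5.2, hold with ASDNF in place of SDNF.*

*Proof.* Let $\theta$ be alternating. Compiling it into SDNF and applying (F2) gives an alternating formula $\chi\equiv\exists Q.\theta$. Suppose that $\theta$ entails a $Q$-free formula $\eta$ in $\mathsf{K45}_n$. By the second fact, we may take $\eta$ to be alternating. By the first, $\theta\models\eta$, and so $\chi\models\eta$. Thus $\chi$ is also the result of forgetting in $\mathsf{K45}_n$.

Hence satisfiability, both equivalences, and forgetting are unchanged on alternating formulas. For an alternating KB, the probes and the formulas $\phi^+$ and $\sigma$ are alternating. The XDNF algorithms preserve alternation, and the formulas of Theorem 5.2 have depth one. So all the proofs apply. ∎

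## 8 Conclusions

We have bounded, for each individual KB in two classes, how much any rival can improve on the epistemic structure of SDNF over serial models. Under the stated conditions on propositional parts, the gain is at most polynomial for positive CNF KBs, and at most quasi-polynomial in the number of epistemic literals for CNF KBs of depth one. The normal form XDNF achieves a quasi-polynomial gain in the second class and an exponential gain beyond it, while keeping the tractable operations of SDNF.

Three questions remain open. The exponent for CNF KBs of depth one lies between roughly $\log^2M$ and $\log^3M$. We do not know whether a quasi-polynomial bound holds for CNF KBs with diamonds at greater depth. Nor do we know whether SDNF has a most succinct rival.

## References

Balodis, K.; Ben-David, S.; Göös, M.; Jain, S.; and Kothari, R. 2021. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*.

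Bienvenu, M.; Fargier, H.; and Marquis, P. 2010. Knowledge Compilation in the Modal Logic S5. In *AAAI*, 261–266.

Darwiche, A., and Marquis, P. 2002. A Knowledge Compilation Map. *Journal of Artificial Intelligence Research* 17:229–264.

Ding, Y.; Holliday, W. H.; and Zhang, C. 2019. When Do Introspection Axioms Matter for Multi-Agent Epistemic Reasoning? In *TARK*. arXiv:1907.09101.

Fang, L.; Wang, K.; Wang, Z.; and Wen, X. 2018. Knowledge Compilation in Multi-Agent Epistemic Logics. arXiv:1806.10561.

Fang, L.; Wang, K.; Wang, Z.; and Wen, X. 2019. Disjunctive Normal Form for Multi-Agent Modal Logics Based on Logical Separability. In *AAAI*.

Göös, M.; Kiefer, S.; and Yuan, W. 2022. Lower Bounds for Unambiguous Automata via Communication Complexity. In *ICALP*. arXiv:2109.09155.

Hella, L.; Luosto, K.; Sano, K.; and Virtema, J. 2014. The Expressive Power of Modal Dependence Logic. In *Advances in Modal Logic*. arXiv:1406.6266.

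Hella, L., and Vilander, M. 2019. Formula Size Games for Modal Logic and μ-Calculus. arXiv:1912.08715.

Niveau, A., and Zanuttini, B. 2016. Efficient Representations for the Modal Logic S5. In *IJCAI*.

Pipatsrisawat, K., and Darwiche, A. 2008. New Compilation Languages Based on Structured Decomposability. In *AAAI*.

ten Cate, B.; Conradie, W.; Marx, M.; and Venema, Y. 2006. Definitorially Complete Description Logics. In *KR*, 79–89.

ten Cate, B.; Kuijer, L. B.; and Wolter, F. 2026. The Size of Interpolants in Modal Logics. In *LICS*. arXiv:2511.04577.
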